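# Tight Exponential Lower Bounds for Sampling Chordal Graphs by Edge Updates

Claude

*Autonomous unpublished manuscript*

## Abstract

The simplest way to generate a random chordal graph is to run a Markov chain that adds or removes one edge at a time. Sun and Bezáková proposed this chain for sampling connected labeled chordal graphs uniformly, and raised the possibility that it mixes rapidly. We show that the mixing time of its lazy version on $n$ vertices is $2^{n/2-\log_2^2(n/\log_2 n)}$, up to a polynomial factor. No chain with uniform stationary distribution that changes a bounded number of edges per step is faster by more than a polynomial factor. We also determine what larger steps can achieve. For fixed $0<\alpha\le 1/2$, the best mixing time of such a chain changing at most $\alpha n$ edges per step is $2^{(1-\eta(\alpha))n/2+o(n)}$, where $\eta$ is the binary entropy. All results concern chordal graphs with no treewidth bound.

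## Introduction

Chordal graphs describe the decomposable graphical models, and random chordal graphs are needed both for Bayesian model selection and for testing algorithms. Giudici and Green (1999) sample them by single-edge updates, and Green and Thomas (2013) developed junction tree samplers with multiple-edge updates. Sun and Bezáková (2020) proposed the single-edge chain as a uniform sampler of connected chordal graphs, along with a second chain for bounded treewidth. As a first sign that the chains might mix rapidly, they offered a mixing bound for the second chain on trees with a fixed number of leaves. Hébert-Johnson, Lokshtanov, and Vigoda (2023) later gave an exact polynomial-time sampler based on dynamic programming, so there is no computational obstacle to rapid mixing.

In this paper we find the mixing time of the single-edge chain up to a polynomial factor, and the best exponent for chains with larger steps. We know of no published superpolynomial lower bound, or comparable upper bound, for this chain. The slow mixing examples of Bernstein and Tetali (2017) concern a different chain, which orients a fixed chordal graph. Lower bounds against all local chains were proved for exponential random graphs by Bhamidi, Bresler, and Sly (2011).

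Our starting point is the theorem of Bender, Richmond, and Wormald (1985) that almost every chordal graph splits into a clique and an independent set, each of size about $n/2$. Degrees are then close to $3n/4$ or $n/4$, and a vertex that changes sides must cross degree $n/2$. Being adjacent to the whole clique and nothing else has probability about $2^{-n/2}$. There is a cheaper route, however. The vertex may miss $j$ clique vertices and have $i$ independent neighbors, provided that the $ij$ edges between these two sets are absent. This multiplies the probability by about $\binom{n/2}{i}\binom{n/2}{j}2^{-ij}$, and the saddle point of this expression gives the second term of our exponent.

The main difficulty lies with the graphs that are not split. The known bound on their proportion is far larger than the bottleneck, and an upper bound must also rule out deeper traps among them. We handle both problems with a structural lemma on vertices whose neighborhoods have short descriptions. The upper bounds also use the standard ideas of random paths (Sinclair 1992) and state space decomposition (Madras and Randall 2002).

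## Brief Preliminaries

Logarithms are base 2, $n$ is sufficiently large, and $a\lesssim b$ means $a\le n^{O(1)}b$. A graph is *chordal* if it has no induced cycle of length at least four. Let $\Omega=\Omega_n$ be the set of connected chordal graphs on $[n]$. Cliques need not be maximal, and $\omega(G)$ is the largest clique size. A vertex is *simplicial* if its neighborhood is a clique.

We use the following standard facts (Dirac 1961; Golumbic 1980). A chordal graph has at most $n$ maximal cliques, and it is complete or has two nonadjacent simplicial vertices. Adding a simplicial or a universal vertex preserves chordality. Moreover, if $G\subseteq G'$ are chordal graphs on the same vertices, then one can pass from $G$ to $G'$ through chordal graphs by adding one edge at a time (Rose, Tarjan, and Lueker 1976).

A graph is *split* if its vertices can be partitioned into a clique and an independent set. The cliques $K,K'$ of two such partitions satisfy $|K\setminus K'|\le1$, so there are at most $(n+1)^2$ partitions. For every $\beta>\sqrt3/2$ and large $n$, the proportion of labeled chordal graphs on $n$ vertices that are not split is at most $\beta^n$ (Bender, Richmond, and Wormald 1985).

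Let $\mathcal S_K$ be the set of connected split graphs with clique $K$ and independent set $[n]\setminus K$. Call $K$ *balanced* if $n/3\le|K|\le2n/3$, and let $\mathcal B$ be the union of $\mathcal S_K$ over balanced $K$. There are $\gtrsim2^{n+n^2/4}$ pairs $(K,G)$ with $|K|=\lfloor n/2\rfloor$ and $G\in\mathcal S_K$, so $|\Omega_n|\gtrsim2^{n+n^2/4}$.

The mixing time $t_{\rm mix}$ is the time needed, from the worst start, to come within total variation distance $1/4$ of the stationary distribution $\pi$. For any chain $(X_t)$, reversible or not, with $X_0\sim\pi$,
$$t_{\rm mix}\ge\frac{\min\{\pi(\mathcal A),1-\pi(\mathcal A)\}}{4\Pr(X_0\in\mathcal A,\ X_1\notin\mathcal A)}.\tag{1}$$

For $f:\Omega\to\mathbb R$ and $\mathcal X\subseteq\Omega$, let $f_{\mathcal X}$ be the mean of $f$ on $\mathcal X$, and let $\|f\|_{\mathcal X}^2=\sum_{G\in\mathcal X}f(G)^2$. Let $\mathcal E_{\mathcal X}$ be the sum of $(f(G)-f(G'))^2$ over the edges of the transition graph inside $\mathcal X$. We omit the subscript $\Omega$. If a lazy chain crosses each edge of its transition graph with probability $q$, then
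$$\min_{a\in\mathbb R}\|f-a\|^2\le T\mathcal E\ \text{ for all }f\quad\Longrightarrow\quad t_{\rm mix}\lesssim T/q.\tag{2}$$
For (1) and (2), see Levin and Peres (2017, Chapters 7, 12 and 13).

Finally, suppose that $\mathcal X$ is spanned by a hypercube, a hypercube without the point $\emptyset$, or a product of these, such as $\mathcal S_K$. Then
$$\|f-f_{\mathcal X}\|^2_{\mathcal X}=O(\mathcal E_{\mathcal X}).\tag{3}$$
This is standard for hypercubes and is preserved by products. If $\emptyset$ is missing, set $f(\emptyset)=f(\{w\})$ for a fixed $w$. The paths $\{w\},\{w,w'\},\{w'\}$ show that this at most triples $\mathcal E_{\mathcal X}$.

## Results

We add the usual holding probability to the chain of Sun and Bezáková.

**Algorithm 1** One step of the edge chain

```
With probability 1/2, do nothing. Otherwise:
    Pick a pair of vertices uniformly at random.
    Let G' be the current graph with this pair toggled.
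    if G' is connected and chordal then move to G'.
```

Put $\lambda=\log(n/\log n)$, $T_n=2^{n/2-\lambda^2}$, and $\eta(\alpha)=-\alpha\log\alpha-(1-\alpha)\log(1-\alpha)$. Call a chain on $\Omega_n$ *$s$-local* if the uniform distribution is stationary and each step changes at most $s$ edges. Reversibility is not required.

**Theorem 1.** *The edge chain satisfies $T_n\lesssim t_{\rm mix}\lesssim T_n$. Every $s$-local chain satisfies $t_{\rm mix}\gtrsim n^{-s}T_n$.*

**Theorem 2.** *Fix $0<\alpha\le1/2$. Every $\alpha n$-local chain satisfies*
$$t_{\rm mix}\ge2^{(1-\eta(\alpha))n/2-O(\sqrt n\log n)},$$
*and some symmetric $\alpha n$-local chain satisfies*
$$t_{\rm mix}\le2^{(1-\eta(\alpha))n/2+(\log n)^{O(1)}}.$$

We first prove the structural lemma, then both lower bounds, and then the two upper bounds.

### Loose vertices

Let $\delta=\lceil\log^2n\rceil$ and $D=5\delta^2$. Call $G$ *thin* if $\omega(G)\le\delta^3$.

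For a connected chordal graph $H$ on $[n]\setminus\{u\}$, write $h=\omega(H)$ and ${\rm Ext}(H)=\{G\in\Omega:G-u=H\}$. For every independent set $S$ of simplicial vertices of $H$,
$$|{\rm Ext}(H)|\ge\max\{2^h,2^{|S|}\}-1.\tag{4}$$
Indeed, $u$ can be joined to any nonempty subset of a maximum clique. It can also be joined to everything except a proper subset $S'$ of $S$, since the vertices of $S'$ stay simplicial and deleting them makes $u$ universal.

A clique of $H$ is *large* if it has at least $h-5\delta$ vertices. It arises from a maximal clique by deleting at most $5\delta$ vertices, so there are $n^{O(\delta)}$ large cliques. We define five families of vertex sets of $H$.

- $F_1(H)$: all cliques.
- $F_2(H)$: all sets containing a clique of size $h-1$.
- $F_3(H)$: singletons, closed neighborhoods, and all subsets of those maximal cliques that have at most $h-4\delta$ vertices.
- $F_4(H)$: the sets $B\cup C$, where $B$ is a large clique and $|C|\le D$.
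- $F_5(H)$: the sets $B\cup C$ obtained as follows. Take a large clique $B$ such that the simplicial vertices of $H$ outside $B$ form an independent set $S_B$ of size at most $n/2+3\delta$. Take a vertex $w$ with at least $D$ neighbors in $S_B$, and take $C\subseteq S_B\setminus N_H(w)$.

Let $M(H)=\min\{2^{n/2},|{\rm Ext}(H)|\}$. Direct counting, together with (4) for the last family, gives
$$|F_1|\le n2^h,\qquad|F_2|\le n^22^{n-h},\qquad|F_3|\le2n+n2^{h-4\delta},$$
$$|F_4|\le n^{O(D)},\qquad|F_5|\le n^{O(\delta)}2^{-D}M(H).$$

A vertex $u$ of $G\in\Omega$ is *loose* if $H=G-u$ is connected and, for some $i$, we have $N_G(u)\in F_i(H)$ and $|F_i(H)|\le2^{-\delta}M(H)$. By definition,
$$|\{G\in{\rm Ext}(H):u\text{ is loose in }G\}|\le5\cdot2^{-\delta}M(H).\tag{5}$$

Call $G$ *tidy* if it is not thin and no simplicial vertex $c$ has $N(c)\in F_3(G-c)$.

**Lemma 1.** *Let $G\in\Omega$ be tidy, and let $S$ be its set of simplicial vertices. Then $S$ is independent. Let $u$ be simplicial in $G-S$, and put $B=N(u)\setminus S$, $C=N(u)\cap S$ and $R=B\cup\{u\}$. Then:*

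*(a) $N(c)\subseteq R$ for all $c\in C$, and $G-u$ is connected;*

*(b) $|B|\ge\omega(G)-5\delta$;*

*(c) $S$ is the set of simplicial vertices of $G-u$ outside $B$.*

*Proof.* Adjacent simplicial vertices $c,c'$ have the same closed neighborhood, so $N(c)$ would be a closed neighborhood of $G-c$. Hence $S$ is independent.

For $c\in C$, the clique $N(c)$ contains $u$ and avoids $S$, so it lies in $R$. It is not a singleton, so it meets the clique $B$. Thus $N(u)$ induces a connected graph, which gives (a).

Since $u\notin S$, there is some $c\in C$. Let $Q\supseteq R$ be a maximal clique of $G-c$. Then $Q\setminus R\subseteq C$, so $|Q|\le|B|+2$. Since $N(c)\subseteq Q$, tidiness gives $|Q|>\omega(G)-1-4\delta$. This proves (b).

For (c), deleting $u$ does not affect the neighborhoods of its non-neighbors, and it leaves the vertices of $C$ simplicial. □

**Lemma 2.** *Suppose that $G\in\Omega$ is not thin and has at most one loose vertex. Then $\omega(G)\le n/2+2\delta$. Moreover, either $G\in\mathcal B$, or $G$ has a loose vertex whose neighborhood is the union of a clique and at most $D$ further vertices.*

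*Proof.* Let $K$ be a maximum clique and $k=|K|$. Each cut vertex in $K$ is the only neighbor of some component of $G-K$, so there are at most $n-k$ of them. If $k>n/2+2\delta$, then at least two vertices of $K$ are not cut vertices. Both are loose by $F_2$ and (4), a contradiction. So $k\le n/2+2\delta$.

If a simplicial vertex is loose, we are done, so suppose that none is. When $\delta^3\le h\le n/2+2\delta$, both $|F_3|$ and $|F_4|$ are at most $2^{-\delta}M(H)$, by (4). In particular, $G$ is tidy. Let $S$ be as in Lemma 1.

We claim that $|S|\le n/2+3\delta$. Otherwise $k\le n+1-|S|<n/2-3\delta+1$, while (4) gives $M(G-c)=2^{n/2}$ for $c\in S$. Then $c$ would be loose by $F_1$.

If $G-S$ is complete, the bounds on $k$ and $|S|$ show that $G\in\mathcal B$. Otherwise $G-S$ has nonadjacent simplicial vertices $u_1,u_2$, and we may assume that $u_2$ is not loose. Define $B_i,C_i$ as in Lemma 1. The sets $C_1,C_2$ are disjoint, because their members are simplicial. If $|C_1|\ge D$, then Lemma 1 gives $N(u_2)\in F_5(G-u_2)$, with $B=B_2$ and $w=u_1$. This would make $u_2$ loose. Hence $|C_1|<D$, and $u_1$ is loose by $F_4$, with a neighborhood of the required form. □

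### The lower bounds

Let $Z=2^{n-1+(n-1)^2/4}$, which bounds the number of split graphs on $n-1$ vertices. For $x\ge0$ define
$$W(x)=\inf_{0<t\le1}t^{-x}(1+t)^{n/2}.$$
Then $W(\alpha n/2)=2^{\eta(\alpha)n/2}$ for $\alpha\le1/2$, and taking $t=1/n$ gives $W(x)\le2n^x$. The function $\log W$ is nondecreasing and concave and vanishes at $0$, so $W(x+y)\le2n^yW(x)$. Consequently, for $y\ge1$ and $m\le n/2+y$,
$$\sum_{i\le x+y}\binom mi\le2^yW(x+y)\le n^{O(y)}W(x).\tag{6}$$

**Lemma 3.** *Fix a vertex $v$. Let $b(d)$ be the number of graphs in $\Omega$ in which $v$ has degree $d$, and let $x=|d-(n-1)/2|$. Then*
$$b(d)\lesssim n^{2x}2^{\lambda^2}Z\qquad\text{and}\qquad b(d)\le n^{O(\sqrt n)}W(x)Z.$$

*Proof.* Let $a(d)$ count those graphs among the $b(d)$ in which no vertex other than $v$ is loose. Changing the neighborhood of a vertex $u\ne v$ changes the degree of $v$ by at most one. Summing (5) over $u$ and $H$ therefore gives
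$$b(d)\le a(d)+5n2^{-\delta}\bigl(b(d-1)+b(d)+b(d+1)\bigr).$$
Suppose that $a\le g$, where $g>0$ and $g(d\pm1)\le n^2g(d)$. Then $\rho=\max_db(d)/g(d)$ satisfies $\rho\le1+15n^32^{-\delta}\rho$, so $\rho\le2$. Both claimed bounds are functions $g$ of this kind, so it suffices to prove them for $a(d)$. We divide the graphs $G$ counted by $a(d)$ into three classes, writing $H=G-v$.

*$G$ is thin.* Such a graph is built by adding simplicial vertices, so there are at most $n!\,(n2^{\delta^3})^n\le Z$ of them.

*$G$ is not thin and $H$ is not split.* There are $O(0.9^nZ)$ choices of $H$. By Lemma 2, $\omega(H)\le n/2+2\delta$, and $N(v)$ is a clique together with at most $D$ vertices. This clique arises from a maximal clique of $H$ by deleting at most $x+2D$ vertices. By (6), there are at most $n^{O(D)}W(x)$ choices of $N(v)$. The class thus has at most $W(x)Z\le2n^xZ$ members.

*$H$ is split.* Let $K$ and $I$ be its clique and independent set, and put $J=K\setminus N(v)$ and $C=I\cap N(v)$. At most one vertex of $C$ has a neighbor in $J$. Otherwise a shortest path through $J$ between two such vertices would form, with $v$, an induced cycle of length at least four. So, after deleting at most one edge at $v$, there are no edges between $C$ and $J$. The class therefore has at most $z(d)+nz(d-1)$ members, where
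$$z(d)=\sum_{k+l=n-1}\ \sum_{k-j+i=d}\binom{n-1}k\binom kj\binom li2^{kl-ij}.$$
It remains to prove both bounds for each of the at most $n^2$ terms of $z(d)$. Put $\tau=k-(n-1)/2$ and $y=|i-j|$, so that $y\le x+|\tau|$. A term is at most $Z\theta$, where
$$\theta=\binom kj\binom li2^{-ij-\tau^2}.$$

For $m\le n$ we have $\binom mi\le2^{\lambda i}(1+2^{-\lambda})^n\le n^22^{\lambda i}$. Hence
$$\theta\le n^4\,2^{\lambda^2-(\lambda-i)(\lambda-j)-\tau^2}.$$
Since $i,j\ge0$, we have $-(\lambda-i)(\lambda-j)\le\min\{y^2/4,\lambda y\}$. If $y\le2|\tau|$, then $\theta\le n^42^{\lambda^2}$. Otherwise $y\le2x$, and $\theta\le n^42^{\lambda^2+2\lambda x}$. This gives the first bound.

For the second, $\theta\le1$ if $|\tau|\ge\sqrt n$ or $\min\{i,j\}\ge\sqrt n$. Otherwise $k,l\le n/2+\sqrt n$, one of $i,j$ is below $\sqrt n$, and the other is below $x+2\sqrt n$. Then (6) gives $\theta\le n^{O(\sqrt n)}W(x)$. □

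*Proof of the lower bounds in Theorems 1 and 2.* Let $\mathcal A$ be the set of graphs with $\deg v\le(n-1)/2$. Choose uniformly a pair $(K,G)$ with $|K|=\lfloor n/2\rfloor$ and $G\in\mathcal S_K$. The degree of $v$ is $(1/4+o(1))n$ or $(3/4+o(1))n$, each with probability $1/2-o(1)$. Thus both $\mathcal A$ and its complement have size $\gtrsim2^{n+n^2/4}\ge2^{n/2}Z$.

A step of an $s$-local chain that leaves $\mathcal A$ starts or ends at a graph with $x\le s/2$. At stationarity, both ends of a step are uniformly distributed. By (1),
$$t_{\rm mix}\gtrsim\frac{2^{n/2}Z}{\max\{b(d):|d-(n-1)/2|\le s/2\}}.$$
The two estimates of Lemma 3 give the two lower bounds. □

### The upper bound for the edge chain

Write $f_K$ for the mean of $f$ on $\mathcal S_K$, and put $w_k=2^{k(n-k)}$. For $u\notin K$, let $\mathcal X(K,u)$ be the set of graphs in $\Omega$ in which $K$ is a clique and $[n]\setminus(K+u)$ is independent. This set contains $\mathcal S_K$ and $\mathcal S_{K+u}$, and each graph belongs to at most $n^3$ such sets.

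**Lemma 4.** *Consider a transition graph on $\Omega$ that contains all single-edge moves, and let $T\ge1$. Suppose that every $f$ satisfies*

*(A) $\ \|f\|^2\lesssim\|f\|^2_{\mathcal B}+T\mathcal E$, and*

*(B) $\ \min\{w_{|K|},w_{|K|+1}\}(f_K-f_{K+u})^2\lesssim T\mathcal E_{\mathcal X(K,u)}$ whenever $K$ and $K+u$ are balanced.*

*Then $\min_a\|f-a\|^2\lesssim T\mathcal E$ for every $f$.*

*Proof.* Let $k_0=\lfloor n/2\rfloor$, and let $a$ be the mean of $f_K$ over $|K|=k_0$. Fix a balanced size $k$, and choose independent uniform sets $K,K^*$ of sizes $k,k_0$. Starting from $K$, add or delete random elements until the size is $k_0$. Then alternately add a random missing element of $K^*$ and delete a random element outside $K^*$, until $K^*$ is reached.

This path has at most $2n$ steps, and its law is invariant under permutations of $[n]$. Every step has an end whose size lies between $k$ and $k_0$. So each pair $\{K',K'+u\}$ is used at most $2n/\binom nk$ times in expectation. Every size $j$ on the path is balanced and satisfies $w_j\ge w_k/2$. By Cauchy–Schwarz and (B),
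$$\sum_{|K|=k}w_k(f_K-a)^2\le\binom nkw_k\,\mathbb E(f_K-f_{K^*})^2\lesssim T\sum_{K',u}\mathcal E_{\mathcal X(K',u)}\lesssim T\mathcal E.$$
Since $|\mathcal S_K|\le w_{|K|}$, summing over $k$ and applying (3) to each $\mathcal S_K$ gives $\|f-a\|_{\mathcal B}^2\lesssim T\mathcal E$. Now apply (A) to $f-a$. □

**Lemma 5.** *The edge chain satisfies (A) with $T=T_n$.*

*Proof.* Let $\mathcal X=\{G\in\Omega:G-U=H\}$ for a vertex set $U$ and a graph $H$. From any member of $\mathcal X$, single-edge additions lead to the graph in which all vertices of $U$ are universal. Hence any two members are joined by a path of length at most $n^2$ inside $\mathcal X$, and $f(G)^2\le2f(G')^2+2n^2\mathcal E_{\mathcal X}$ for $G,G'\in\mathcal X$. Averaging over $G'$ gives, for every $\mathcal Y\subseteq\mathcal X$,
$$\|f\|_{\mathcal Y}^2\le2\frac{|\mathcal Y|}{|\mathcal X|}\|f\|_{\mathcal X}^2+2n^2|\mathcal Y|\,\mathcal E_{\mathcal X}.\tag{7}$$

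First take $\mathcal X={\rm Ext}(H)$, and let $\mathcal Y$ consist of the members in which $u$ is loose. Sum (7) over $u$ and $H$. By (5), the graphs with a loose vertex contribute at most
$$10n2^{-\delta}\|f\|^2+10n^32^{n/2-\delta}\mathcal E$$
to $\|f\|^2$.

Next take $|U|=m=\delta^4$ and $H$ connected. Let $\mathcal Y$ consist of the thin members of $\mathcal X$ from which $U$ can be deleted one simplicial vertex at a time. Every thin graph lies in some such $\mathcal Y$, and $|\mathcal Y|\le m!\,(n2^{\delta^3})^m=2^{O(\delta^7)}$. Attaching any connected chordal graph on $U$ to $H$ by a fixed edge shows that $|\mathcal X|\ge|\Omega_m|\ge2^{\delta^8/5}$. There are at most $n^m$ sets $U$, so summing (7) gives
$$\|f\|^2_{\rm thin}\le o(1)\|f\|^2+2^{O(\delta^7)}\mathcal E.\tag{8}$$

By Lemma 2, all remaining graphs lie in $\mathcal B$. Absorb the terms $o(1)\|f\|^2$ into the left side, and use $\delta\ge\lambda^2$. □

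**Lemma 6.** *The edge chain satisfies (B) with $T=T_n$.*

*Proof.* Put $I=[n]\setminus(K+u)$, $k=|K|$, $l=|I|$ and $p=\lfloor\lambda\rfloor$. Choose, uniformly and independently, a sequence of distinct vertices $v_1,\dots,v_p\in K$, a sequence of distinct vertices $c_1,\dots,c_p\in I$, and a bipartite graph $\Gamma$ between $K$ and $I$. Let $J_j=\{v_1,\dots,v_j\}$ and $C_i=\{c_1,\dots,c_i\}$.

Let $G_{i,j}$ consist of the clique $K$, the edges of $\Gamma$ other than those between $C_i$ and $J_j$, and the edges from $u$ to $(K\setminus J_j)\cup C_i$. It is uniformly distributed on $\binom kj\binom li2^{kl-ij}$ graphs. Both $k/p$ and $l/p$ are at least $2^{\lambda-2}$. So, when $\max\{i,j\}=p$, this number is at least
$$2^{kl+(\lambda-2)(i+j)-ij}\ge2^{kl+(\lambda-4)p}\gtrsim2^{kl+\lambda^2}.$$

Consider the route
$$G_{0,p},\ G_{1,p},\ \dots,\ G_{p,p},\ G_{p,p-1},\ \dots,\ G_{p,0}.$$
To pass from $G_{i-1,p}$ to $G_{i,p}$, delete the edges between $c_i$ and $J_p$ one by one, and then add $uc_i$. To pass from $G_{p,j}$ to $G_{p,j-1}$, add $uv_j$, and then restore the edges of $\Gamma$ between $v_j$ and $C_p$ one by one.

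Throughout, there is no edge between $I\cap N(u)$ and $K\setminus N(u)$. So the vertices of $I$ are simplicial, $u$ is simplicial after their deletion, and the graph is chordal. We condition on the event, of probability at least $1/2$, that every vertex of $I$ has more than $p$ neighbors in $\Gamma$. Then all these graphs are connected. We obtain a random path in $\mathcal X(K,u)$ from $\mathcal S_K$ to $\mathcal S_{K+u}$, of length $O(p^2)$.

A graph on the segment from $G_{i-1,p}$ to $G_{i,p}$, together with $c_i$, determines $G_{i,p}$. A graph on the segment from $G_{p,j}$ to $G_{p,j-1}$, together with $v_j$, determines $G_{p,j}$. Hence the path visits any given graph with probability $\lesssim2^{-kl-\lambda^2}$.

Write $f_K-f_{K+u}$ as the sum of $f_K-f(G_{0,p})$, the differences along the path, and $f(G_{p,0})-f_{K+u}$. Apply Cauchy–Schwarz, take expectations, and use (3) for the two end terms. This gives
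$$(f_K-f_{K+u})^2\lesssim2^{-kl-\lambda^2}\mathcal E_{\mathcal X(K,u)}.$$
Finally, $\min\{w_k,w_{k+1}\}=2^{kl+\min\{k,l\}}\le2^{kl+n/2}$. □

Lemmas 4–6 and (2) complete the proof of Theorem 1.

### An optimal chain with larger steps

Fix $0<\alpha\le1/2$ and put
$$L=\Pr\bigl({\rm Bin}(\lfloor n/2\rfloor,\tfrac12)\le\alpha n/2\bigr)^{-1}\lesssim2^{(1-\eta(\alpha))n/2}.$$
For a clique $B$ of a graph $H$, let $I(H,B)=\{c\notin B:N_H(c)\subseteq B\}$.

Let $H$ be a connected chordal graph on $[n]\setminus\{u\}$, and let $B$ be a nonempty clique of $H$ that is maximal or large. We define two subsets of ${\rm Ext}(H)$.

- $P^-(B)$, of *dimension* $|B|$: here $N(u)$ is a nonempty subset of $B$.
- $P^+(B)$, of dimension $|I(H,B)|$: here $N(u)=B\cup C$ with $C\subseteq I(H,B)$.

The graphs in $P^+(B)$ are chordal, since $C$ and then $u$ can be deleted as simplicial vertices. Both sets satisfy (3). For the same $u$ and $H$, we call the pairs $\{P^-(B),P^+(B)\}$ and $\{P^-(B),P^-(B')\}$ *linked*.

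In a linked pair $\{P,P'\}$, the neighborhoods of $u$ are the nonempty sets $A\triangle\xi$, with $\xi\subseteq X$ in $P$ and $\xi\subseteq Y$ in $P'$. For the first kind of pair, $A=B$ and $\{X,Y\}=\{B,I(H,B)\}$. For the second kind, $A$ ranges over the subsets of $B\cap B'$, and $\{X,Y\}=\{B\setminus B',B'\setminus B\}$.

Assume $|X|\le|Y|$. These sets are disjoint, so $|X|\le n/2$. Fix an injection $\iota:X\to Y$. Match $A\triangle\xi$ with $A\triangle\iota(\xi)$ whenever $|\xi|\le\alpha n/2$ and both sets are nonempty. The last condition excludes at most one match and leaves at least one. So the number of matches is $\mu\ge\min\{|P|,|P'|\}/(2L)$. Matched graphs differ in $2|\xi|\le\alpha n$ edges.

Our transition graph consists of the single-edge moves and all matches between distinct graphs. Each graph lies in $n^{O(\delta)}$ linked pairs, so the maximum degree is $\Delta=n^{O(\delta)}$. The chain crosses each edge with probability $1/(2\Delta)$ and otherwise holds. It is lazy, symmetric and $\alpha n$-local.

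**Lemma 7.** *This transition graph satisfies (A) and (B) with $T=2^{O(\delta^7)}L$.*

*Proof.* For a match between $G\in P$ and $G'\in P'$, write $f_P-f_{P'}$ as the sum of $f_P-f(G)$, $f(G)-f(G')$ and $f(G')-f_{P'}$. Squaring, averaging over the $\mu$ matches and using (3) gives
$$(f_P-f_{P'})^2=O(\mathcal E_{P\cup P'}/\mu).\tag{9}$$

For (B), use the notation of Lemma 6. Let $H$ range over the $(2^k-1)^l$ connected split graphs with parts $K$ and $I$. In each of them $K$ is large, $P^-(K)\subseteq\mathcal S_K$ and $P^+(K)\subseteq\mathcal S_{K+u}$. Together these linked pairs match $\gtrsim2^{kl+\min\{k,l\}}/L$ members of $\mathcal S_K$ to distinct members of $\mathcal S_{K+u}$. The argument for (9), applied to these two sets, proves (B).

For (A), a *move* from $G$ is an ordered linked pair $(P,P')$ with $G\in P$. Its *gain* is $\dim P'-\dim P$. By (3) and (9), a move of gain $g$ satisfies
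$$\|f\|_P^2\le2^{2-g}\|f\|^2_{P'}+O\bigl((1+2^{-g})L\bigr)\mathcal E_{P\cup P'}.\tag{10}$$
Suppose that every graph in a set $\mathcal A$ has a move of gain at least $g\ge-5\delta$ with $P'\subseteq\mathcal A'$. Summing (10) over these moves gives
$$\|f\|^2_{\mathcal A}\le n^{O(\delta)}\bigl(2^{-g}\|f\|^2_{\mathcal A'}+L\mathcal E\bigr).\tag{11}$$
We cover $\Omega\setminus\mathcal B$ by five classes and show that each contributes at most $o(1)\|f\|^2+T\mathcal E$ to $\|f\|^2$. Each class excludes the earlier ones.

*Class 1: thin graphs.* Use (8), which remains valid when transitions are added.

*Class 2: for some $u$, the graph $H=G-u$ is connected, and $N(u)$ is a singleton, a closed neighborhood of $H$, or a member of $F_4(H)$.* Use (7) with $\mathcal X={\rm Ext}(H)$. Here $|\mathcal Y|\le n^{O(D)}$ and $|\mathcal X|\ge2^{\delta^3}-1$.

*Class 3: graphs that are not tidy.* Some simplicial vertex $u$ has its neighborhood inside a maximal clique of $H=G-u$ of size at most $h-4\delta$. This gives a move of gain at least $4\delta$ to a maximum clique of $H$. Each graph lies in at most $n^3$ linked pairs defined by two maximal cliques, so summing (10) suffices.

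*Class 4: graphs with a move of gain at least $\delta^2$.* Use (11) with $\mathcal A'=\Omega$.

*Class 5: all other graphs outside $\mathcal B$.* For a clique $R$ of $G$, put $\sigma(R)=|I(G,R)|-|R|$. If $R$ is large in $G$ and $c\in I(G,R)$, then *promoting* $c$ is the move $(P^-(R),P^+(R))$ in ${\rm Ext}(G-c)$. Its gain is $\sigma(R)-1$. In every resulting graph, $R+c$ is a large clique, and its value of $\sigma$ is at least the old value $\sigma(R)$ minus $2$.

Let $G$ be in Class 5, and let $S,u,B,R$ be as in Lemma 1. Then $G$ has the move $(P^+(B),P^-(B))$ in ${\rm Ext}(G-u)$, of gain $-\sigma(R)-1$. Since neither this move nor a promotion puts $G$ in Class 4, we have $|\sigma(R)|\le\delta^2$. If $G-S$ were complete, then $\sigma(R)=n-2|R|$, and $G$ would be in $\mathcal B$. So $G-S$ has nonadjacent simplicial vertices $u_1,u_2$. Define $C_i,R_i$ as in Lemma 1. Since $G$ is not in Class 2, we have $|C_1|>D$.

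We make $6\delta^2$ moves from $G$, each time replacing the current graph by an arbitrary member of $P'$.

First, for $D$ vertices of $C_1$ in turn, make the move $(P^-(R_1),P^-(R_2))$. With $k=\omega(G)$, Lemma 1 gives $k+1-5\delta\le|R_i|\le k$. The clique number stays at most $k+1$, so both cliques stay large, and each gain is at least $-5\delta$. Each moved vertex was adjacent to $u_1\notin R_2$ and now joins $I(\cdot,R_2)$. No other vertex of $S$ is affected, and $I(G,R_2)\subseteq S$. Afterwards, therefore, $\sigma(R_2)\ge4\delta^2$.

Second, starting from $R_2$, make $\delta^2$ successive promotions. The value of $\sigma$ stays at least $2\delta^2$, so each gain is at least $\delta^2$.

Let $\mathcal A_j$ be the set of graphs that can be reached from Class 5 by the first $j$ moves of this procedure. Applying (11) to $\mathcal A_0,\mathcal A_1,\dots$ in turn gives
$$\|f\|^2_{\mathcal A_0}\le n^{O(\delta^3)}\bigl(2^{-\delta^4}\|f\|^2+L\mathcal E\bigr).$$
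Since $\log n=o(\delta)$, this has the required form. Adding the five classes and absorbing $o(1)\|f\|^2$ proves (A). □

Lemmas 4 and 7 and (2) complete the proof of Theorem 2.

**Remark.** Connectivity entered the proofs only through the requirements that neighborhoods be nonempty and that the graphs involved remain connected. With these requirements dropped, the same proofs give both theorems for all labeled chordal graphs. In that setting, Algorithm 1 is the lazy Giudici–Green sampler with a uniform target.
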